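\documentclass[a4paper, runningheads, 11pt]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{url}

\begin{document}
\title{On Domain Stability for Machine Learning: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Domain Stability: a Short Proof and a Correction}
\institute{}

\maketitle

\begin{abstract}
Pedroza gave two characterizations of the stable points of a classifier in an open class of a metric space, one by accumulation points and one by sequences. This note proves each in a few lines, starting from the observation that the stable points are the non-isolated interior points of the class. Neither proof needs the original hypotheses on density, and the second does not need openness. The sequential characterization, read literally, is false at isolated points. It is proved here at every other point of the class.
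\end{abstract}

\section{Introduction}

A classifier used in a critical system should keep its answer when its input is slightly perturbed. Pedroza \cite{Pedroza} formalized this requirement on metric spaces through the notion of a stable point, and showed that a dense class leaves no stable point in the other classes. The main result of that paper is a pair of equivalences for a point $x$ of an open class $D$, where neither $D$ nor $D^{c}$ is dense. According to the first \cite[Lemma 3]{Pedroza}, $x$ is stable exactly when it is an accumulation point of $D$. According to the second \cite[Lemma 4]{Pedroza}, $x$ is stable exactly when every sequence of other points converging to $x$ has a subsequence in $D$.

This note gives shorter proofs, from the definitions alone and under fewer hypotheses. The second equivalence needs one qualification. Its original proof takes for granted that some sequence of other points converges to $x$, that is, that $x$ is not isolated. With that understanding it is proved here in full. Without it the statement is false (Example \ref{ex:isolated}), and the isolated points are precisely the exceptions.

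The ingredients are not new. Pichler and Tagliaferri \cite{Pichler}, among others, identify robust classification with membership in the interior of a class, following the topological semantics of McKinsey and Tarski \cite{McKinseyTarski}. Describing the topology of a metric space by sequences, by choosing a point in each ball of radius $1/n$, is a textbook argument \cite[Section 7.3]{Lebl}, \cite[Section 16]{Biskup}. The contribution here is to reduce Pedroza's results to these elementary ideas and to find the exact range of the second equivalence. We know of no earlier proof of the two equivalences other than the one in \cite{Pedroza}.

\section{Stable Points}

Throughout, $(S,d)$ is a metric space. Definitions \ref{def:classifier} and \ref{def:stable} restate those of \cite{Pedroza}, where the second is written for two classes $D$ and $D^{c}$.

\begin{definition}\label{def:classifier}
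Let $D_{1},\ldots,D_{m}\subset S$ be non-empty and pairwise disjoint. A classifier for these sets is a function $M$ on their union that takes a constant value $y_{i}$ on each $D_{i}$, the $y_{i}$ being distinct. The set $D_{i}$ is the class with label $y_{i}$.
\end{definition}

\begin{note}
For $x\in S$ and $r>0$, the ball and the punctured ball around $x$ are
\[
B(x,r)=\{z\in S \mid d(x,z)<r\}, \qquad B^{*}(x,r)=B(x,r)\setminus\{x\}.
\]
The point $x$ is \emph{interior} to a set $D$ if some $B(x,r)$ is contained in $D$. It is \emph{isolated} (in $S$) if some $B^{*}(x,r)$ is empty.
\end{note}

\begin{definition}\label{def:stable}
Let $D$ be the class of $M$ with label $y$. A point $x\in D$ is stable if:
\begin{itemize}
  \item[i)] $M(x)=y$;
  \item[ii)] there is $\delta>0$ such that $z\in D$ and $M(z)=y$ for all $z\in B(x,\delta)$;
  \item[iii)] for this $\delta$, $B^{*}(x,r)\neq\emptyset$ whenever $0<r\leq\delta$.
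\end{itemize}
\end{definition}

Conditions ii) and iii) appear to be linked through $\delta$. The simplification comes from separating them.

\begin{lemma}\label{lem:split}
A point $x$ of a class $D$ is stable if and only if it is interior to $D$ and not isolated.
\end{lemma}
Since $M=y$ on $D$, condition i) is automatic and ii) says that $x$ is interior to $D$. Punctured balls grow with their radius, so iii), whatever $\delta$ is, says that no $B^{*}(x,r)$ is empty. QED.

\section{Dense Classes and Their Effect on Stability}

The obstruction of \cite[Lemmas 1 and 2, Corollary 1]{Pedroza} is included for completeness. It is not used later.

\begin{definition}
A subset of $S$ is dense if it meets every ball.
\end{definition}

\begin{lemma}\label{lem:dense}
If a class $D_{k}$ is dense, then no class $D_{i}$ with $i\neq k$ has a stable point.
\end{lemma}
Every ball meets $D_{k}$, which is disjoint from $D_{i}$, so no point is interior to $D_{i}$. QED.

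\section{Two Criteria for Stability}

In this section $D$ is a class of a classifier on $S$. Nothing is assumed about the density of $D$ or $D^{c}$.

\subsection{Accumulation Points}

\begin{definition}
A point $x$ is an accumulation point of $D$ if $B^{*}(x,r)$ meets $D$ for all $r>0$, or equivalently for all sufficiently small $r>0$.
\end{definition}

\begin{theorem}\label{thm:points}
Let $D$ be open. A point $x\in D$ is stable if and only if it is an accumulation point of $D$.
\end{theorem}
The point $x$ is interior to $D$, so by Lemma \ref{lem:split} it is stable exactly when all sufficiently small punctured balls around it are non-empty. These lie in $D$, so they are non-empty exactly when they meet $D$. QED.

\subsection{Accumulation Sequences}

\begin{definition}\label{def:seq}
A sequence $(x_{n})$ in $S$ approaches $x$ if $x_{n}\to x$ and $x_{n}\neq x$ for all $n$. A point $x\in D$ satisfies the sequence condition if every sequence approaching $x$ has a subsequence with all its terms in $D$.
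\end{definition}

\begin{note}
This is the condition of \cite[Lemma 4]{Pedroza}, where sequences are called series and membership in the class is expressed by the notation $x_{y}$. The subsequence there must also converge to $x$ and avoid $x$, which it inherits from $(x_{n})$. It only has to lie in $D$ from some index on, which makes no difference because the earlier terms can be deleted.
\end{note}

\begin{theorem}\label{thm:seq}
Let $D$ be any class, open or not. A non-isolated point $x\in D$ is stable if and only if it satisfies the sequence condition.
\end{theorem}

\noindent[$\Rightarrow$] Some ball around $x$ lies in $D$. Every sequence approaching $x$ has a tail in that ball, and the tail is the required subsequence.

\medskip
\noindent[$\Leftarrow$] If $x$ is not stable, then by Lemma \ref{lem:split} it is not interior to $D$, so we can choose $x_{n}\in B(x,1/n)\setminus D$ for each $n\geq 1$. Since $x\in D$, we have $x_{n}\neq x$. Thus $(x_{n})$ approaches $x$ and has no term in $D$. QED.

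\medskip
No isolated point can be added to Theorem \ref{thm:seq}. If $x\in D$ is isolated, then no sequence approaches it and the sequence condition holds vacuously, while $x$ is not stable by Lemma \ref{lem:split}. The hypotheses printed in \cite{Pedroza} allow this to happen.

\begin{example}\label{ex:isolated}
Take $S=\{0\}\cup[1,2]$ with the usual distance, $D=\{0\}$, and $M$ the indicator function of $D$. The sets $D$ and $D^{c}$ are both open in $S$ and non-empty, so neither is dense. All hypotheses of \cite[Lemma 4]{Pedroza} therefore hold. As $B^{*}(0,1)=\emptyset$, the point $0$ satisfies the sequence condition and is not stable.
\end{example}

The restriction can instead be moved into the condition on sequences. This gives the reading used in the original proof, which is valid at every point of every class.

\begin{corollary}\label{cor:seq}
A point $x\in D$ is stable if and only if at least one sequence approaches $x$ and every such sequence has a subsequence in $D$.
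\end{corollary}
If $x$ is isolated, both sides are false. Otherwise any choice of $x_{n}\in B^{*}(x,1/n)$ approaches $x$, and Theorem \ref{thm:seq} applies. QED.

\section{Discussion}

The proofs of the two equivalences in \cite{Pedroza} split into cases three times, according to the order of two radii. One of these splits sits inside an argument by contradiction, and the second equivalence is deduced from the first. Here Lemma \ref{lem:split} removes the shared radius at the outset. No comparison of radii remains, and the two theorems are independent of each other.

Under the original assumption that $D$ is open, even the construction in Theorem \ref{thm:seq} is unnecessary. A non-isolated point of $D$ is then stable by Lemma \ref{lem:split}, and it satisfies the sequence condition by passing to a tail. The equivalence holds because both sides are true. In particular, the sequence condition can reveal instability only in a class that is not open, a case that Theorem \ref{thm:seq} now covers.

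Openness cannot be dropped from Theorem \ref{thm:points}. For $S=\mathbb{R}$ and $D=[0,1]$, the point $0$ is an accumulation point of $D$ but is not interior to it, and so is not stable.

\section{Conclusions}

Stability of a point consists of two separate requirements: the point is interior to its class, and it is not isolated in the space (Lemma \ref{lem:split}). A dense class rules out the first requirement in all other classes (Lemma \ref{lem:dense}). In an open class only the second is at issue, and it amounts to being an accumulation point (Theorem \ref{thm:points}). At a non-isolated point only the first is at issue, and it amounts to the sequence condition (Theorem \ref{thm:seq}). This establishes Pedroza's first equivalence in full and the second wherever it is true, both under weaker hypotheses.

\end{document}
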